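\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defin}{Definition}
\newtheorem{appxlem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Non-parametric Bayesian drift estimation without ergodicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Drift coefficient; Null recurrence; Posterior consistency; Posterior inconsistency; Stochastic differential equation}

\begin{abstract}
We study Bayesian estimation of the drift of a scalar diffusion with unit noise, observed at a fixed frequency and not assumed to be ergodic. For non-degenerate priors that assemble a uniformly bounded drift from independent localised blocks, such as wavelet series, the posterior is shown to be consistent at a drift in the support exactly when the diffusion is recurrent. Two examples mark the limits of this result. First, boundedness cannot be relaxed to linear growth. For every growth constant and every sampling interval we construct an independent-block prior, and a recurrent drift in its support, under which the posterior converges almost surely to a wrong drift, although it is consistent under continuous observation. Second, independence cannot be dropped. A randomly truncated wavelet prior is consistent in probability at a drift in its support if the invariant density is $o(1/\log|x|)$, and this order is sharp.
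\end{abstract}

\maketitle

\section{Introduction}

Let $X$ solve the one-dimensional stochastic differential equation
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\dd W_t,\qquad X_0=0,
\end{equation}
where $W$ is a Brownian motion and $b$ is continuous and grows at most linearly. Write $P_b$ for the law of $X$ and $p_b(t,x,y)$ for its transition densities, and put
\[
\pi_b(x)=\exp\Big(2\int_0^xb(z)\dd z\Big),\qquad s_b(x)=\int_0^x\frac{\dd z}{\pi_b(z)}.
\]
The measure $\mu_b=\pi_b(x)\dd x$ is invariant, and
\begin{equation}\label{db}
\pi_b(x)p_b(t,x,y)=\pi_b(y)p_b(t,y,x).
\end{equation}
We call $b$ recurrent if $s_b(\pm\infty)=\pm\infty$, and transient otherwise. A recurrent drift is ergodic if $\mu_b$ is finite, and null recurrent if it is not.

We observe $X^n=(X_0,X_\Delta,\ldots,X_{n\Delta})$ under a true drift $b_0$, with $\Delta>0$ fixed. Abbreviate $p_b(\Delta,x,y)$ to $p_b(x,y)$, and let the subscript $0$ refer to $b_0$. The zero drift is denoted by $\zero$. A prior $\Pi$ yields the posterior
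\[
\Pi(B|X^n)=\frac{\int_BL_n(b)\Pi(\dd b)}{\int L_n(b)\Pi(\dd b)},\qquad
L_n(b)=\prod_{i=1}^n\frac{p_b(X_{(i-1)\Delta},X_{i\Delta})}{p_0(X_{(i-1)\Delta},X_{i\Delta})}.
\]
There is no factor for $X_0$, since a stationary law need not exist. The posterior is consistent at $b_0$ if $\Pi(U|X^n)\to1$, $P_{b_0}$-a.s., for every neighbourhood $U$ of $b_0$.

Consistency in this model was established by \citet{mz} for bounded drifts and by \citet{gs} for drifts of linear growth. In the scalar case the latter paper works with a locally uniformly equicontinuous family satisfying
\begin{equation}\label{gsclass}
|b(x)|\le K(1+|x|),\qquad b(x)\operatorname{sgn}(x)\le-r_b<0\ \text{ for large }|x|,
\end{equation}
and with priors such that
\begin{equation}\label{kl}
\Pi(b:\|b-b_0\|_{2,\mu_0}<\varepsilon)>0,\qquad\forall\varepsilon>0.
\end{equation}
Later work has added jumps \citep{ksj}, and contraction rates on bounded domains \citep{ns,nickl}. For continuously observed periodic drifts see \citet{psz} and \citet{gr}. All these results rely on a finite invariant measure, in the periodic case on the torus. Frequentist kernel methods, in contrast, have long been available for null recurrent processes \citep{kt,ll}, while transience rules out consistent estimation \citep[Section 4.3]{dal}. We know of no consistency theorem for a non-parametric drift prior on the line that covers the null recurrent case, even for $b_0=\zero$.

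We ask how far the second condition in \eqref{gsclass} can be weakened. Under \eqref{gsclass} and equicontinuity, \eqref{kl} says precisely that $b_0$ lies in the support of $\Pi$ for locally uniform convergence, by the Arzel\`a--Ascoli theorem and dominated convergence. It is this reading that we retain, because \eqref{kl} itself cannot serve without ergodicity. Indeed, the recurrent drifts $\vartheta\sin x$, $\vartheta\in\R$, have invariant densities bounded away from $0$ and $\infty$ and lie at infinite $L_2$-distance from each other. No prior satisfies \eqref{kl} at more than countably many of them.

The answer has three parts, each for $b_0$ in the support of the prior.
\begin{enumerate}[(1)]
\item For non-degenerate bounded priors with independent blocks, the exact condition for consistency is recurrence (Theorem \ref{t1}).
\item This fails under the linear growth condition in \eqref{gsclass}, for every $K$ and $\Delta$ (Theorem \ref{t2}). The passage from bounded to linearly growing drifts, which \citet{gs} showed to be harmless in the ergodic case, is thus not harmless in general.
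\item For a randomly truncated wavelet prior of the type in \citet[Section 4]{mz}, the sufficient condition becomes $\pi_0(x)=o(1/\log|x|)$, with convergence in probability, and this order is sharp (Theorem \ref{t3}).
\end{enumerate}

The proof of (1) does not bound the marginal likelihood from below. It treats the posterior like a Gibbs measure at low temperature, which concentrates on drifts that no local change can improve. We show that $b_0$ is the only such drift, by adapting the cut-off argument behind Liouville theorems on parabolic manifolds \citep{grig}. The proof of (3) uses the supermartingale of \citet{walker} and \citet{tang}, and the principle that sets of very small prior mass have small posterior mass \citep[see][]{cas}.

Sections \ref{s2} and \ref{s3} state the positive and the negative results, and Section \ref{s4} discusses them. The proofs are in Section \ref{s5}. Appendices \ref{A} and \ref{B} collect analytic and probabilistic lemmas.

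\section{Posterior consistency: bounded drift coefficients}\label{s2}

Fix $w>0$ and an integer $S\ge1$, and let $I_m=[(m-S)w,(m+S)w]$ for $m\in\mathbb Z$. We write $\|g\|_{H^{-1}}=\sup\{\int gf:\|f\|_{H^1(\R)}\le1\}$.

\begin{defin}\label{block}
An independent-block prior is the law of $b=\sum_mb^{(m)}$, where the $b^{(m)}$ are independent random continuous functions with the following properties.
\begin{enumerate}[(a)]
\item The function $b^{(m)}$ vanishes outside $I_m$, and the support $\mathcal K_m$ of its law is compact in the supremum norm.
\item Let $\X=\{\sum_mb^{(m)}:b^{(m)}\in\mathcal K_m\}$. There is a constant $C$ such that for all $m$ and all $b,\tilde b\in\X$, with $H$ a primitive of $b-\tilde b$,
\[
\|b^{(m)}-\tilde b^{(m)}\|_{H^{-1}}\le C\inf_{c\in\R}\|H-c\|_{L_2(I_m)}.
\]
\end{enumerate}
The prior is called bounded if the elements of all $\mathcal K_m$ are uniformly bounded.
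\end{defin}

We give $\X$ the topology of locally uniform convergence. It is then compact, and it is the support of the prior. Property (b) ensures that the blocks can be read off stably from their sum. It holds whenever there are uniformly bounded operators $T_m:H^1(\R)\to H^1_0(I_m)$ with $\int b^{(m)}f=\int b\,T_mf$, as one sees on integrating by parts.

\begin{exam}\label{e1}
If $b^{(m)}$ vanishes outside $[mw+1,(m+1)w-1]$, then (b) holds, with $T_m$ the multiplication by a smooth cut-off function.
\end{exam}

\begin{exam}\label{e2}
Let $\phi_k,\psi_{jk}$ ($j\ge0$, $k\in\mathbb Z$) be an orthonormal basis of compactly supported $C^2$ wavelets. Fix $K>0$, $0<\alpha<1$ and $J\in\{0,1,\ldots,\infty\}$. Let $\Pi_J$ be the law of
\[
b=\sum_k\theta_k\phi_k+\sum_{j=0}^J\sum_k2^{-j(\alpha+1/2)}\theta_{jk}\psi_{jk},
\]
where the coefficients are independent and uniform on $[-K,K]$. Take $w=1$, and let block $m$ consist of the terms with $\phi_m$ and with $\psi_{jk}$, $\lfloor2^{-j}k\rfloor=m$. The orthogonal projections on the blocks are uniformly bounded on $H^1$, because $\|f\|_{H^1}^2$ is equivalent to $\sum\langle f,\phi_k\rangle^2+\sum4^j\langle f,\psi_{jk}\rangle^2$ \citep{meyer}. Hence $\Pi_J$ is a bounded independent-block prior. Its blocks are uniformly $\alpha$-H\"older, and the support of $\Pi_\infty$ contains an $\alpha$-H\"older ball.
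\end{exam}

\begin{rem}
\citet{gs} use the weak topology generated by the maps $b\mapsto\int p_b(\cdot,y)f(y)\dd y\in L_1(\nu)$, where $f$ is bounded and continuous and $\nu$ is a finite measure of full support. This topology is Hausdorff by \eqref{db}. For a bounded prior the maps are continuous on the compact set $\X$, by Lemma \ref{a1}(i), so the two topologies agree. \qed
\end{rem}

Let $\ell_t$ be the local time of $X$ at zero and $N_n=\ell_{n\Delta}/\Delta$. This quantity plays the part of the sample size.

\begin{thm}\label{t1}
Let $\Pi$ be a bounded independent-block prior that is not a point mass, and let $b_0\in\X$. The posterior is consistent at $b_0$ if and only if $b_0$ is recurrent. In that case, for every neighbourhood $U$ of $b_0$ there is a $c>0$ such that, $P_{b_0}$-a.s., $\Pi(U^c|X^n)\le e^{-cN_n}$ for all large $n$.
\end{thm}

The theorem rests on the following lemma. Define the symmetric $\sigma$-finite measure $Q_0(\dd x,\dd y)=\pi_0(x)p_0(x,y)\dd x\dd y$. For $A\subset\mathbb Z$, let $b^A$ be obtained from $b$ by replacing the blocks with index in $A$ by those of $b_0$.

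\begin{lemma}\label{ground}
In the setting of Theorem \ref{t1}, let $b_0$ be recurrent. For every $b\in\X\setminus\{b_0\}$ there is a finite set $A$ such that $\int\log(p_{b^A}/p_b)\dd Q_0>0$.
\end{lemma}

\section{Posterior inconsistency: linear growth and random truncation}\label{s3}

Our first example keeps independence and gives up boundedness.

\begin{thm}\label{t2}
Let $K>0$ and $\Delta>0$. There exist an independent-block prior $\Pi$, supported by smooth drifts with $|b(x)|\le K|x|$, and a null recurrent drift $b_0\ne\zero$ in its support, such that
\[
\Pi(\{\zero\}|X^n)\to1,\qquad P_{b_0}\text{-a.s.}
\]
Each block takes at most two values. The posterior for the same prior given the continuous record $(X_t)_{t\le T}$ is consistent at $b_0$ as $T\to\infty$.
\end{thm}

\begin{rem}
The support of this prior is locally uniformly equicontinuous and satisfies the first condition in \eqref{gsclass}. Since the limit is a single wrong drift, consistency also fails in the weak topology. \qed
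\end{rem}

\begin{rem}
The true potential is a row of wells whose masses grow geometrically, and the prior includes each well or not by an independent coin toss. Linear growth allows the walls to have unit width however deep the wells are. A model that contains one well but not the next predicts frequent falls into the first from the site of the second, and these are hardly ever observed. Because the second well is much heavier, this outweighs the better fit inside the first. Every non-empty finite set of true wells therefore fits worse than no well at all. \qed
\end{rem}

Our second example keeps boundedness and makes the blocks dependent through a single hyperparameter.

\begin{thm}\label{t3}
Let $\Pi$ be the prior of Example \ref{e2} with an independent random level $J$, where $J<\infty$ and every value $0,1,\ldots$ has positive probability. Let $b_0$ belong to its support $\X$, which is also the support of $\Pi_\infty$.
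\begin{enumerate}[(i)]
\item If $\pi_0(x)\log|x|\to0$ as $|x|\to\infty$, then $\Pi(U|X^n)\to1$ in $P_{b_0}$-probability for every neighbourhood $U$ of $b_0$.
\item If $\liminf_{|x|\to\infty}\pi_0(x)\log|x|>0$ and $\limsup_{|x|\to\infty}|xb_0(x)|<1/2$, then $b_0$ is null recurrent and
\[
\lim_{J_0\to\infty}\limsup_{n\to\infty}\E_{b_0}\Pi(J>J_0|X^n)=0.
\]
Hence, if $b_0$ has non-zero coefficients at infinitely many levels, the posterior is not consistent at $b_0$, even in probability.
\end{enumerate}
\end{thm}

\begin{rem}
Let $b_0\in\X$ have non-zero coefficients at infinitely many levels. If $b_0(x)=-r/x$ for large $|x|$, with $|r|<1/2$, then $b_0$ is null recurrent, and consistency in probability holds exactly when $r>0$. If $b_0(x)=-1/(2x\log|x|)$ for large $|x|$, then $\pi_0(x)\asymp1/\log|x|$ and consistency fails, so the order in (i) is sharp. It also fails if $b_0$ has compact support, and such drifts are dense in $\X$. The prior $\Pi_\infty$ is consistent in all these cases. \qed
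\end{rem}

\section{Discussion}\label{s4}

With a continuous record, a prior whose blocks have disjoint supports gives a posterior with independent blocks. As with the tail-free priors of \citet{freedman}, errors in one block cannot affect another. Discrete sampling couples the blocks, because the path between two observations is hidden. Theorem \ref{t1} shows that for bounded drifts recurrence is exactly what makes this coupling harmless. Theorem \ref{t2} shows that under linear growth the coupling can carry an error from infinity to every compact set.

Theorem \ref{t3} has a different cause. Raising $J$ gains a log-likelihood of order $N_n$ near the origin, but costs a multiple of $\log n$ in each unit interval that the process has explored. For Brownian motion both $N_n$ and the number of explored intervals are of order $\sqrt n$, so the cost prevails. Inconsistency caused by a prior on the resolution level is known in binary regression \citep{df}. There it depends on the weights of the levels, whereas here it occurs for all positive weights.

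Several questions remain open. The inclusion probabilities in Theorem \ref{t2} decrease rapidly and are not explicit, and we do not know whether the phenomenon occurs for rescaled copies of a single block law. We have not settled growth rates strictly between bounded and linear. All our results are one-dimensional.

\section{Proofs}\label{s5}

Except in the proof of Theorem \ref{t2}, we take $w=1$, which Brownian scaling permits, and all drifts are bounded by one constant. The letters $C,c$ denote positive constants that may change from line to line.

\begin{proof}[Proof of Lemma \ref{ground}]
Write $D_x(b)=\int p_0(x,y)\log(p_0/p_b)(x,y)\dd y$ and
\[
E_l=\int_l^{l+1}\pi_0(x)D_x(b)\dd x,\qquad \epsilon_m=\|b^{(m)}-b_0^{(m)}\|_{H^{-1}}\le C .
\]
Since $\log\pi_0$ is Lipschitz, Definition \ref{block}(b) and Lemma \ref{a2} give
\begin{equation}\label{coerc}
\pi_0(m)\epsilon_m^2\le C\sum_{|l-m|\le S}E_l .
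\end{equation}
Changing one block at a time in Lemma \ref{a1}(ii), we obtain
\[
D_x(b^A)\le C\sum_{m\notin A}e^{-c(x-m)^2}\epsilon_m,\qquad
|D_x(b)-D_x(b^A)|\le C\sum_{m\in A}e^{-c(x-m)^2}\epsilon_m .
\]
Suppose that the conclusion fails, so that $\int\pi_0(x)(D_x(b)-D_x(b^A))\dd x\le0$ for every finite $A$. Use the first bound on $[l,l+1]$ when $l\in A$, and the second when $l\notin A$. With $\gamma_j=e^{-cj^2}$ this yields
\begin{equation}\label{bdry}
\sum_{l\in A}E_l\le C\sum_{l,m}|1_A(l)-1_A(m)|\,\gamma_{l-m}\pi_0(m)\epsilon_m .
\end{equation}

Let $\chi=(1-|s_0|/M)_+$. By recurrence $\chi$ has compact support, and $\int(\chi')^2\pi_0=2/M$. Apply \eqref{bdry} to $A=\{m:\chi(m)^2>t\}$ and integrate over $t\in(0,1)$ to get
\[
\Sigma:=\sum_l\chi(l)^2E_l\le C\sum_{l,m}|\chi(l)^2-\chi(m)^2|\,\gamma_{l-m}\pi_0(m)\epsilon_m .
\]
Put $\underline\chi_m=\min_{I_m}\chi$, and let $d_{lm}$ be the integral of $|\chi'|$ over $\{x:|x-m|\le|l-m|+S\}$. Then $|\chi(l)^2-\chi(m)^2|\le2d_{lm}(\underline\chi_m+d_{lm})$. By the Cauchy--Schwarz inequality, $\pi_0(m)d_{lm}^2$ is at most $Ce^{C|l-m|}$ times the integral of $(\chi')^2\pi_0$ over the same interval. Together with \eqref{coerc}, this gives
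\[
\sum_{l,m}\gamma_{l-m}\pi_0(m)d_{lm}^2\le\frac CM,\qquad
\sum_m\underline\chi_m^2\pi_0(m)\epsilon_m^2\le C\Sigma .
\]
Hence $\Sigma\le C\sqrt{\Sigma/M}+C/M$. As $\Sigma$ is finite, $\Sigma\le C/M$. Letting $M\to\infty$ shows that all $E_l$ vanish. Then $b=b_0$ by \eqref{coerc}, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For finite $A$ and $v\in\prod_{m\in A}\mathcal K_m$, let $b[v]$ be $b$ with its blocks in $A$ replaced by $v$. By Lemma \ref{a1}(i) and \eqref{sharp}, $\log(p_{b[v]}/p_b)(x,y)$ is continuous in $(b,v)$, and its modulus has an envelope $F_A$ with
\begin{equation}\label{env}
p_0(x,y)F_A(x,y)\le C_Ae^{-c(x^2+y^2)} .
\end{equation}
In particular $F_A\in L_1(Q_0)$.

Let $b_0$ be recurrent and $b_*\in\X\setminus\{b_0\}$. Choose $A$ for $b_*$ as in Lemma \ref{ground}. By dominated convergence there are neighbourhoods $B$ of $b_*$ and $V$ of $(b_0^{(m)})_{m\in A}$, and a $c>0$, such that $\int\log(p_{b[v]}/p_b)\dd Q_0\ge2c$ on $B\times V$. By Lemma \ref{b1}, almost surely for all large $n$,
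\begin{equation}\label{improve}
L_n(b)\le e^{-cN_n}L_n(b[v]),\qquad b\in B,\ v\in V.
\end{equation}
If $b$ and $v$ are drawn independently from the prior, then $b[v]$ has law $\Pi$. Writing $\Pi(V)>0$ for the prior probability that the blocks in $A$ lie in $V$, and integrating \eqref{improve}, we find
\[
\Pi(V)\int_BL_n\dd\Pi\le e^{-cN_n}\int L_n\dd\Pi .
\]
The complement of an open neighbourhood of $b_0$ is compact, so finitely many such sets $B$ cover it. Since $N_n\to\infty$, the stated bound follows with a smaller $c$.

Now let $b_0$ be transient, so that $\E\ell_\infty<\infty$. Choose $m$ and a closed set $V\subset\mathcal K_m$ of positive prior probability that does not contain $b_0^{(m)}$. Put $\Xi=\sum_iF_{\{m\}}(X_{(i-1)\Delta},X_{i\Delta})$. By \eqref{env}, boundedness of $b_0$ and Lemma \ref{b2}(i),
\[
\E\,\Xi\le C\sum_{i\ge0}\E e^{-cX_{i\Delta}^2}\le C\,\E\int_0^\infty e^{-cX_t^2/2}\dd t<\infty .
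\]
Since $L_n(b[v])\ge e^{-\Xi}L_n(b)$ for all $b$ and $v$, we have $\Pi(b^{(m)}\in V|X^n)\ge e^{-\Xi}\Pi(V)>0$ for all $n$. The posterior is therefore inconsistent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Let $\varphi_t$ be the $N(0,t)$ density and $\varphi=\varphi_\Delta$. In this proof $C$ and $c$ depend only on $\Delta$ and on the function $\omega_*$ below.

\emph{Step 1: the wells.}
Fix a smooth function $\omega_*$ that equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$ and increases strictly in between. Let $\lambda\ge\max(3,\Delta)$, $w=\lambda^2$ and $\omega(x)=\omega_*(x)\omega_*(w-x)$. The number $\lambda$ and an integer $m_0\ge1$ will be chosen later. For $A\subset\{m_0,m_0+1,\ldots\}$ put
\[
g_m(x)=\tfrac12\lambda m\,\omega'(x-mw),\qquad b_A=\sum_{m\in A}g_m,
\]
and let $b_0=\sum_{m\ge m_0}g_m$. We write $\pi_A,p_A$ for the quantities belonging to $b_A$. Then
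\[
\pi_A(x)=\exp\Big(\sum_{m\in A}\lambda m\,\omega(x-mw)\Big)\ge1,\qquad|b_A(x)|\le C|x|/\lambda ,
\]
so the growth bound holds for large $\lambda$. On every interval $[mw-1,mw+1]$, $m\in\mathbb Z$, we have $b_A=0$ and $\pi_A=1$. Hence all these drifts are null recurrent.

To travel a distance $(j+2)w$, the process must visit $j$ distinct points $mw$ and leave the unit neighbourhood of each. The successive exit times are independent Brownian exit times $\tau$, with $\E e^{-\tau}=1/\cosh\sqrt2<1/2$. The probability of completing $j$ of them by time $\Delta$ is at most $e^\Delta2^{-j}$. Therefore, under $b_0$ and for every starting point $x$,
\begin{equation}\label{disp}
\E_x\sup_{t\le\Delta}(X_t-x)^2\le Cw^2 .
\end{equation}

\emph{Step 2: transition densities.}
The kernel $r_A(t,x,y)=p_A(t,x,y)/\pi_A(y)$ is symmetric and positive definite, and $r_A(t,y,y)$ decreases in $t$. The resolvent density is the reproducing kernel of the Dirichlet form, so that
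\[
G_\kappa(y):=\int_0^\infty e^{-\kappa t}r_A(t,y,y)\dd t=\sup_u\frac{u(y)^2}{\int(\frac12(u')^2+\kappa u^2)\pi_A},
\]
with the supremum over compactly supported Lipschitz $u\ne0$. Monotonicity in $t$ gives $r_A(t,y,y)\le2G_{1/t}(y)/t$. Since $\pi_A\ge1$, we have $G_\kappa\le(2\kappa)^{-1/2}$, and hence
\begin{equation}\label{diag}
r_A(t,y,y)\le4\varphi_t(0).
\end{equation}
Moreover, every $y$ is an endpoint of a unit interval on which $\pi_A\ge\pi_A(y)$. Thus $\pi_A(y)G_{1/\Delta}(y)\le C$, and by positive definiteness
\begin{equation}\label{kbound}
k_A(x,y):=\sqrt{\pi_A(x)\pi_A(y)}\,r_A(\Delta,x,y)\le C .
\end{equation}

Let $A$ be finite and non-empty, $k=\max A$ and $a=(k+1)w-1$. To the right of $a$ the drift $b_A$ vanishes. For $x,y>a$ write $x'=x-a$ and $y'=y-a$. Let $f_z$ be the density of the Brownian passage time to the level $z$. The strong Markov property at $a$, used twice together with the symmetry of $r_A$, gives
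\begin{equation}\label{return}
k_A(x,y)=\varphi(x-y)-\varphi(x'+y')+\int_0^\Delta f_{x'+y'}(\Delta-t)\,r_A(t,a,a)\dd t .
\end{equation}
If $r_A(t,a,a)$ is replaced by $\varphi_t(0)$, the integral equals $\varphi(x'+y')$. So by \eqref{diag},
\begin{equation}\label{far}
k_A(x,y)/\varphi(x-y)\le1+3e^{-2x'y'/\Delta}.
\end{equation}
The same argument at the point $0$ shows that $k_A(x,y)\le\varphi(x-y)+3\varphi(x+y)$ for $x,y\le0$, and this holds for infinite $A$ as well.

For $x',y'\ge1$ the integral in \eqref{return} is at most $CG_{1/\Delta}(a)$. Take $0<\eta<1/2$, and average the inequality $u(a)^2\le2u(z)^2+2(a-z)\int(u')^2$ over $z\in[a-2\eta,a-\eta]$. This gives
\[
G_{1/\Delta}(a)\le8\eta+2\Delta\eta^{-1}e^{-\lambda k\omega_*(1+\eta)} .
\]
Hence $G_{1/\Delta}(a)\to0$ as $k\to\infty$, uniformly in $A$. Given $\bar x\ge5$, we can therefore take $m_0$ so large that for every finite non-empty $A$,
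\begin{equation}\label{near}
k_A(x,y)/\varphi(x-y)\le1-\tfrac12e^{-2x'y'/\Delta},\qquad x',y'\in[1,\bar x].
\end{equation}

\emph{Step 3: every finite set of wells lowers the likelihood.}
We bound the $Q_0$-integral of $h_A(x,y)=\log(k_A(x,y)/\varphi(x-y))$ over three regions.

On $\{x,y\le0\}$ we have $p_0(x,y)\le4\varphi(x-y)$ and $h_A\le3e^{-2xy/\Delta}$. This region contributes at most $C$.

Next consider $\{x',y'\ge1\}$. Where $x'\in[3,6]$, we have $b_0(x)=0$ and $\pi_0(x)=e^{\lambda(k+1)}$. Considering only paths that stay in this interval, we see that the square $\{x',y'\in[4,5]\}$ has $Q_0$-measure at least $ce^{\lambda(k+1)}$. By \eqref{near}, the set $\{x',y'\in[1,\bar x]\}$ thus contributes at most $-c_1e^{\lambda(k+1)}$, where $c_1>0$ depends only on $\Delta$. Further, $\pi_0(x)\le e^{\lambda x/w}\le e^{\lambda(k+1)+x'/\Delta}$. By \eqref{far} and symmetry, the rest of the region contributes at most
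\[
6\int_{x'>\bar x}e^{-2x'/\Delta}\pi_0(x)\dd x\le6\Delta e^{-\bar x/\Delta}e^{\lambda(k+1)} .
\]
Fix $\bar x$ so that $6\Delta e^{-\bar x/\Delta}\le c_1/2$.

On the remaining region, $h_A\le C(1+(x-y)^2)$ by \eqref{kbound}. By symmetry it suffices to integrate this bound over the pairs with $x\le(k+1)w$ and $\max(x,y)>0$. We have $\mu_0([0,(k+1)w])\le2we^{\lambda k}$, so by \eqref{disp} the pairs with $x\ge0$ contribute at most $Cw^3e^{\lambda k}$. For $x<0$, the probability of reaching $0$ by time $\Delta$ is at most $Ce^{-cx^2}$. By the strong Markov property and \eqref{disp}, these pairs contribute at most $Cw^2$.

Altogether, $h_A$ has a $Q_0$-integrable majorant whose integral is at most
\[
e^{\lambda k}\big(C\lambda^6-\tfrac12c_1e^{\lambda}\big).
\]
Choose $\lambda$ so large that this is negative, and then choose $m_0$ as in Step 2. We have $p_A(x,y)=k_A(x,y)\sqrt{\pi_A(y)/\pi_A(x)}$, and the square roots telescope in the likelihood. As $\log\pi_A$ is bounded, Lemma \ref{b1} gives
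\begin{equation}\label{lose}
L_n(b_A)/L_n(\zero)\to0,\qquad P_{b_0}\text{-a.s.},
\end{equation}
for every finite non-empty $A$.

\emph{Step 4: the prior.}
Put $Z_{k,n}=\sum_{A:\max A=k}L_n(b_A)/L_n(\zero)$. By \eqref{lose}, almost surely $Z_{k,n}\to0$ as $n\to\infty$, and so $Z_k=\sup_nZ_{k,n}<\infty$. Choose $0<q_k\le2^{-k}$ with $P_{b_0}(q_kZ_k>2^{-k})\le2^{-k}$. Let $\Pi$ be the law of $b_A$, where each $m\ge m_0$ belongs to $A$ independently with odds $q_m$. By Example \ref{e1} this is an independent-block prior, and $b_0$ is in its support. The set $A$ is $\Pi$-a.s.\ finite, and the posterior odds against $A=\emptyset$ are at most $\sum_kq_kZ_{k,n}$. By the Borel--Cantelli lemma, $\sum_kq_kZ_k<\infty$ almost surely. Dominated convergence now shows that the odds tend to zero.

Finally, the $g_m$ have disjoint supports, so the likelihood of a continuous record factorises over the blocks. The posterior log-odds of $m\in A$ are then
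\[
\log q_m+\int_0^Tg_m(X_t)\dd W_t+\frac12\int_0^Tg_m(X_t)^2\dd t .
\]
They tend to $\infty$ almost surely, by recurrence and the strong law for martingales. This is consistency at $b_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
Write $\bar N_n=\E\ell_{n\Delta}$ and $R_n=\max_{i\le n}|X_{i\Delta}|+\log n$.

(i) The assumption implies that $\pi_0$ is bounded, that $b_0$ is recurrent and that $|s_0(x)|/(|x|\log|x|)\to\infty$. By Lemma \ref{b2} we have $\bar N_n\ge c\sqrt n$, $\bar N_n=O_P(N_n)$ and $\max_i|s_0(X_{i\Delta})|=O_P(\bar N_n)$. Hence $\max_i|X_{i\Delta}|=o_P(\bar N_n/\log n)$, and
\begin{equation}\label{occam}
R_n\log n=o_P(N_n).
\end{equation}

Take $A,B,V$ as in \eqref{improve}, for the prior $\Pi_\infty$. It suffices to show that $\Pi(B|X^n)\to0$ in probability. The tails of the series are uniformly small, so there is a $J_1$ with $\inf_{j\ge J_1}\Pi_j(V)>0$. For $j\ge J_1$, the argument for Theorem \ref{t1} gives
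\[
\int_BL_n\dd\Pi_j\le Ce^{-cN_n}\int L_n\dd\Pi_j .
\]
For $j<J_1$, draw independently $b$ from $\Pi_j$, the blocks $v$ in $A$ from $\Pi_{J_1}$, and the sum $u$ of the terms of levels $j+1,\ldots,J_1$ in the blocks outside $A$. Then $b[v]+u$ has law $\Pi_{J_1}$. With prior probability at least $e^{-CR_n\log n}$, the blocks of $u$ with $|m|\le R_n$ are small enough for Lemma \ref{b3} to apply. Combining that lemma with \eqref{improve}, we get, with probability tending to one,
\[
\int_BL_n\dd\Pi_j\le Ce^{-cN_n+CR_n\log n}\int L_n\dd\Pi_{J_1}.
\]
Average over $j$, and use $\Pi(J=J_1)>0$ and \eqref{occam}. This proves (i).

(ii) For some $\rho<1$, the ratio $\pi_0(x)/\pi_0(z)$ lies between constant multiples of $(x/z)^{-\rho}$ and $(x/z)^{\rho}$ whenever $x$ and $z$ have the same sign and $1\le|z|\le|x|$. Hence $b_0$ is null recurrent and $\int b_0^2\dd\mu_0<\infty$. Moreover, the function $f$ with $\frac12f''+b_0f'=1$ and $f(0)=f'(0)=0$ satisfies $0\le f(x)\le C(1+x^2)$. So the exit time from $[-3R,3R]$ has mean at most $CR^2$ for $R\ge1$. Finally, $X_t^2-Ct$ is a supermartingale, which gives $\E X_t^2\le Ct$ and $R_n=O_P(\sqrt n)$.

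We first bound the marginal likelihood from below. As $|s_0(x)|\le C(1+|x|)\log(e+|x|)$, Lemma \ref{b2}(i) gives $\bar N_n\le C\sqrt n\log n$. By Girsanov's theorem, the data processing inequality and the same lemma,
\[
-\E\log L_n(\zero)\le\frac12\E\int_0^{n\Delta}b_0(X_t)^2\dd t\le C\sqrt n\log n .
\]
Also $\E(\log L_n(\zero))_+\le1$. Lemma \ref{b3}, applied to $\zero$ and to draws from $\Pi_0$, therefore yields
\begin{equation}\label{lower}
\int L_n\dd\Pi\ge\exp\big(-O_P(\sqrt n\log n)\big).
\end{equation}

Fix $\varepsilon>0$ and let $R=\lceil\varepsilon\sqrt n\rceil$. With probability at least $1-C\varepsilon^2-o(1)$, the process hits $3R$ or $-3R$ by time $(n-3)\Delta$. We treat the first event, the second being symmetric. Let $\delta=n^{-\beta}$, where $\beta>0$ will depend only on $\alpha$. Call a block $m\in\{R+1,\ldots,2R\}$ wrong for $b$ if $\|b^{(m)}-b_0^{(m)}\|_\infty>\delta$. Let $B_n$ be the set of drifts with at least $R/2$ wrong blocks.

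In a block that is not wrong, each of the $2^{J_0}$ coefficients of level $J_0$ is confined to an interval of length $C_{J_0}\delta$. Hence, for large $n$,
\[
\Pi(B_n^c,\ J>J_0)\le2^R(C_{J_0}\delta)^{2^{J_0}R/2}\le\exp\big(-\beta\varepsilon2^{J_0-2}\sqrt n\log n\big).
\]
Since $\E L_n(b)=1$, Markov's inequality shows that, with probability tending to one,
\begin{equation}\label{small}
\int_{B_n^c\cap\{J>J_0\}}L_n\dd\Pi\le n\exp\big(-\beta\varepsilon2^{J_0-2}\sqrt n\log n\big).
\end{equation}

It remains to treat $B_n$. Put $d_x(b)=\int|p_b-p_0|(x,y)\dd y$ and $\zeta=3+3/\alpha$. If block $m$ is wrong for $b$, then testing against a tent function and using the H\"older bound gives $\|b^{(m)}-b_0^{(m)}\|_{H^{-1}}\ge c\delta^{1+3/(2\alpha)}$. By Definition \ref{block}(b) and Lemma \ref{a2}, $\int_{I_m}d_x(b)\dd x\ge c\delta^{\zeta-1}$. The function $x\mapsto d_x(b)$ is uniformly Lipschitz by \eqref{gauss}. So for large $n$ there is a subinterval of $I_m$ of length $\delta^\zeta$ on which $d_x(b)\ge2\delta^\zeta$.

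By the entropy bound for H\"older balls, $B_n$ can be partitioned into at most $\exp(CR\delta^{-(\zeta+1)/\alpha})$ Borel pieces, in each of which the drifts differ by at most $\delta^{\zeta+1}$ on $[R-\log n,2R+\log n]$. Fix a piece $B$ and some $b\in B$, and let $\mathcal I$ be the union of the subintervals just found for the wrong blocks of $b$. By Lemma \ref{a1}(i), for $x\in\mathcal I$ every mixture of the densities $p_{\tilde b}(x,\cdot)$, $\tilde b\in B$, is at $L_1$-distance at least $\delta^\zeta$ from $p_0(x,\cdot)$. Its Hellinger affinity with $p_0(x,\cdot)$ is then at most $1-\delta^{2\zeta}/8$. Consequently
\[
\Big(\int_BL_i\dd\Pi\Big)^{1/2}\exp\Big(\tfrac18\delta^{2\zeta}\,\#\{j<i:X_{j\Delta}\in\mathcal I\}\Big),\qquad 0\le i\le n,
\]
is a supermartingale with mean at most one.

Take $\beta$ so small that $\delta^{2\zeta}\ge n^{-1/32}$ and $\delta^{-(\zeta+1)/\alpha}\le n^{-0}\,n^{1/64}$. Let $\Omega_n$ be the event of Lemma \ref{b4}. On $\Omega_n$ at least $R/4$ of the wrong blocks are well visited, so the count in the exponent at $i=n$ is at least $cRn^{1/16}$. Summing over the pieces, we get
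\[
\E\Big[1_{\Omega_n}\Big(\int_{B_n}L_n\dd\Pi\Big)^{1/2}\Big]\le\exp\big(CRn^{1/64}-cRn^{1/32}\big).
\]
By \eqref{lower}, the posterior mass of $B_n$ on $\Omega_n$ thus tends to zero in probability. Choosing $\varepsilon$ small and then $J_0$ large, and comparing \eqref{small} with \eqref{lower}, proves the displayed assertion of (ii).

For the last assertion, note that the drifts without terms above level $J_0$ form a closed set that does not contain $b_0$.
\end{proof}

\appendix
\section{}\label{A}

In this appendix $w=1$ and all drifts are continuous and bounded by $K_0$. Constants depend only on $K_0$, $\Delta$ and $S$. For two drifts with $g=b-\tilde b$, Duhamel's formula reads
\begin{equation}\label{duh}
(p_b-p_{\tilde b})(t,x,y)=\int_0^t\!\!\int p_b(u,x,z)g(z)\partial_zp_{\tilde b}(t-u,z,y)\dd z\dd u .
\end{equation}
We use two standard bounds:
\begin{align}
\big(p_b+\sqrt t\,|\partial_xp_b|+\sqrt t\,|\partial_yp_b|\big)(t,x,y)&\le Ct^{-1/2}e^{-c(x-y)^2/t},&&0<t\le\Delta,\label{gauss}\\
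\big|\log p_b(t,x,y)+(x-y)^2/(2t)\big|&\le C(1+|x-y|),&&\Delta\le t\le2\Delta.\label{sharp}
\end{align}
The bounds on $p_b$ and $\partial_xp_b$ in \eqref{gauss} come from the parametrix series, obtained by iterating \eqref{duh} around the Brownian kernel. The bound on $\partial_yp_b$ then follows from \eqref{db}. Inequality \eqref{sharp} follows from the theorem of \citet{qz}, by which $\sqrt{2\pi t}\,p_b(t,x,y)$ lies between the two numbers $\int_{|x-y|/\sqrt t}^\infty z\exp(-(z\pm K_0\sqrt t)^2/2)\dd z$.

\begin{appxlem}\label{a1}
Let $g=b-\tilde b$.
\begin{enumerate}[(i)]
\item $|p_b-p_{\tilde b}|(x,y)\le C\sup_z|g(z)|e^{-c(x-z)^2-c(y-z)^2}$.
\item If $g$ vanishes outside $I_m$, then
\[
\int p_0(x,y)\,\big|\log(p_b/p_{\tilde b})(x,y)\big|\dd y\le Ce^{-c(x-m)^2}\|g\|_{H^{-1}} .
\]
\end{enumerate}
\end{appxlem}

\begin{proof}
Insert \eqref{gauss} in \eqref{duh}, and use half of each Gaussian exponent to extract the supremum. The remaining integral over $z$ is at most $C(\Delta-u)^{-1/2}$. This proves (i).

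For (ii), we may take $m=0$, and by mollification and (i) we may assume that the drifts are smooth. By \eqref{sharp} it suffices to bound $\int e^{C|x-y|}|p_b-p_{\tilde b}|(x,y)\dd y$. Put $h=\Delta/2$, $p=p_b(h,\cdot,\cdot)$, $\tilde p=p_{\tilde b}(h,\cdot,\cdot)$ and $F(x,y)=\int_{-\infty}^y(p-\tilde p)(x,z)\dd z$. Differentiating the backward equation shows that $\partial_z\int_{-\infty}^yp_{\tilde b}(t,z,\xi)\dd\xi=-p_{-\tilde b}(t,y,z)$. So by \eqref{duh},
\[
F(x,y)=-\int_0^h\!\!\int g(z)\,p_b(u,x,z)\,p_{-\tilde b}(h-u,y,z)\dd z\dd u .
\]
By \eqref{gauss}, the product of the two densities, as a function of $z\in[-S-1,S+1]$, has $H^1$-norm at most $C(u^{-3/4}+(h-u)^{-3/4})e^{-c(x^2+y^2)}$. Hence
\begin{equation}\label{cdf}
|F(x,y)|\le Ce^{-c(x^2+y^2)}\|g\|_{H^{-1}} .
\end{equation}

Let $H$ be the primitive of $g$ that vanishes on the component of $\R\setminus I_0$ nearer to $x$. It is bounded, and $\|H\|_{L_2(I_0)}+|\int g|\le C\|g\|_{H^{-1}}$. The Chapman--Kolmogorov equation and \eqref{db} give
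\begin{align*}
(p_b-p_{\tilde b})(x,y)={}&\int(p-\tilde p)(x,z)\,p(z,y)\dd z
+\int(p-\tilde p)(y,z)\,\tilde p(x,z)\frac{\pi_{\tilde b}(y)}{\pi_{\tilde b}(z)}\dd z\\
&+\int\tilde p(x,z)\,p(z,y)\big(1-e^{2H(z)-2H(y)}\big)\dd z .
\end{align*}
Integrate the first two terms by parts. By \eqref{cdf} and \eqref{gauss}, both are at most $Ce^{-c(x^2+y^2)}\|g\|_{H^{-1}}$ in modulus. In the third term the bracket is at most $C(|H(z)|+|H(y)|)$ in modulus. After multiplication by $e^{C|x-y|}$ and integration over $y$, this term is thus bounded by
\[
C\int e^{-c(x-z)^2}|H(z)|\dd z\le Ce^{-cx^2}\|g\|_{H^{-1}}.\qedhere
\]
\end{proof}

\begin{appxlem}\label{a2}
Let $H$ be a primitive of $b-b_0$. Then
\[
\inf_{c\in\R}\|H-c\|_{L_2(I_m)}^2\le C\int_{I_m}\!\int\big(\sqrt{p_b}-\sqrt{p_0}\big)^2(x,y)\dd y\dd x .
\]
The inner integral is at most $\min(D_x(b),d_x(b))$.
\end{appxlem}

\begin{proof}
By \eqref{db},
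\[
H(x)-H(y)=\log\sqrt{(p_b/p_0)(y,x)}-\log\sqrt{(p_b/p_0)(x,y)} .
\]
On $I_m\times I_m$ the densities are bounded below by \eqref{sharp}, so each logarithm is at most $C|\sqrt{p_b}-\sqrt{p_0}|$ in modulus. Square and integrate over $I_m\times I_m$. The last assertion is the usual comparison of the Hellinger distance with the Kullback--Leibler divergence and the $L_1$-distance.
\end{proof}

\section{}\label{B}

\begin{appxlem}\label{b1}
Let $b_0$ be recurrent. Then $N_n\to\infty$, and for $f\in L_1(Q_0)$,
\[
\frac1{N_n}\sum_{i=1}^nf(X_{(i-1)\Delta},X_{i\Delta})\to\int f\dd Q_0,\qquad P_{b_0}\text{-a.s.}
\]
The convergence is uniform over any family $(f_\theta)$ that is indexed by a compact metric space, is pointwise continuous in $\theta$ and has a $Q_0$-integrable envelope.
\end{appxlem}

\begin{proof}
The process visits zero at arbitrarily large times, and $p_0(t,0,y)$ is locally bounded below for $t\in[\Delta,2\Delta]$. By the conditional Borel--Cantelli lemma, the chain $(X_{i\Delta})$ is Harris recurrent. So is the chain of path segments $(X_{i\Delta+t})_{t\le\Delta}$. Its invariant measure is the law of a segment started from $\mu_0$, under which $\ell_\Delta$ has integral $\Delta\pi_0(0)=\Delta$. For a Harris recurrent chain, the ratio of the partial sums of two integrable functions converges almost surely to the ratio of their integrals, provided the second integral is non-zero \citep[Theorem 17.3.2]{mt}. This gives the limit. Under the stated conditions the family is covered by finitely many brackets of arbitrarily small $L_1(Q_0)$-size, and uniformity follows.
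\end{proof}

The next lemma is a diffusion analogue of the comparison in \citet{chen} between occupation times and their means.

\begin{appxlem}\label{b2}
Let $b_0$ be bounded.
\begin{enumerate}[(i)]
\item We have $\E|s_0(X_t)|=\E\ell_t$ and $P_{b_0}(\sup_{u\le t}|s_0(X_u)|\ge y)\le\E\ell_t/y$. For $f\ge0$, $\E\int_0^tf(X_u)\dd u\le\E\ell_t\int f\dd\mu_0$.
\item If $b_0$ is recurrent, then $P_{b_0}(\ell_t<\varepsilon\E\ell_t)\le2e\varepsilon$.
\item If $\pi_0$ is bounded, then $\E\ell_t\ge c\sqrt t$.
\end{enumerate}
\end{appxlem}

\begin{proof}
The process $Y=s_0(X)$ is a martingale. Its local time at $s_0(x)$ is the local time of $X$ at $x$ divided by $\pi_0(x)$. By Tanaka's formula, the mean local time of $Y$ at $z$ is $\E|Y_t-z|-|z|\le\E|Y_t|$, with equality at $z=0$. Doob's inequality and the occupation formula now give (i).

The inverse $\tau$ of $\ell$ is a subordinator. Let $\Phi$ be its Laplace exponent. Then $\E\ell_t=\int_0^\infty P_{b_0}(\tau_l\le t)\dd l\le e/\Phi(1/t)$, and
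\[
P_{b_0}(\ell_t<l)\le2\E(1-e^{-\tau_l/t})\le2l\,\Phi(1/t).
\]
This gives (ii).

For (iii), let $\bar\pi=\sup\pi_0$, and split the time $t$ according to whether $|X_u|\le R$. By (i), $t\le2R\bar\pi\,\E\ell_t+t\bar\pi\,\E\ell_t/R$. Take $R=2\bar\pi\,\E\ell_t$.
\end{proof}

\begin{appxlem}\label{b3}
In the setting of Theorem \ref{t3} there is a constant $a_0$ such that the following holds with probability tending to one. If $b,\tilde b\in\X$ and $\|b^{(m)}-\tilde b^{(m)}\|_\infty\le n^{-a_0}$ for all $|m|\le R_n$, then $L_n(b)\ge L_n(\tilde b)/2$.
\end{appxlem}

\begin{proof}
With probability tending to one, all observed increments are at most $C\sqrt{\log n}$ in modulus. By \eqref{sharp}, $p_{\tilde b}\ge n^{-C}$ at all observed pairs. By Lemma \ref{a1}(i), $|p_b-p_{\tilde b}|\le C(n^{-a_0}+e^{-c\log^2n})$ at these pairs. Take $a_0$ large.
\end{proof}

\begin{appxlem}\label{b4}
In the setting of Theorem \ref{t3}(ii), let $R=\lceil\varepsilon\sqrt n\rceil$ and let $T$ be the hitting time of $3R$. Call $m$ well visited if every subinterval of $I_m$ of length at least $n^{-1/8}$ contains at least $n^{1/16}$ of the points $X_0,\ldots,X_{(n-1)\Delta}$. Let $\Omega_n$ be the event that all but at most $R/4$ of the indices $R<m\le2R$ are well visited. Then $P_{b_0}(\{T\le(n-3)\Delta\}\setminus\Omega_n)\to0$.
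\end{appxlem}

\begin{proof}
Fix $R<m\le2R$, and let $\sigma_1<T$ be the hitting time of $m$. Let $\tau_j$ be the first multiple of $\Delta$ not below $\sigma_j+\Delta$, and let $\sigma_{j+1}$ be the first visit to $m$ after $\tau_j$. Since $b_0$ is bounded, the conditional mean of $|s_0(X_{\tau_j})-s_0(m)|$, given the path up to $\sigma_j$, is at most $C/\pi_0(m)$. Since $xb_0(x)$ is bounded, $s_0(3R)-s_0(m)\ge cR/\pi_0(m)$. By the maximal inequality, the conditional probability of hitting $3R$ during $[\sigma_j,\sigma_{j+1}]$ is at most $C/R$. Hence $\sigma_j<T$ for all $j\le n^{1/4}$, except with probability $Cn^{1/4}/R$.

By \eqref{sharp}, and conditionally on the path up to $\sigma_j$, the point $X_{\tau_j}$ falls in any given subinterval of $I_m$ of length $n^{-1/8}/2$ with probability at least $cn^{-1/8}$. A binomial tail bound, and a union bound over a grid of $O(n^{1/8})$ such subintervals, show that each of them receives at least $n^{1/16}$ of the points $X_{\tau_j}$, $j\le n^{1/4}$, with probability tending to one. Also $\tau_j\le\sigma_j+2\Delta$. Thus the probability that $T\le(n-3)\Delta$ and $m$ is not well visited tends to zero, uniformly in $m$. Markov's inequality, applied to the number of such $m$, completes the proof.
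\end{proof}

\end{document}
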